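\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pa}{\mathrm{p}}
\newcommand{\cu}{\mathrm{c}}
\newcommand{\fu}{\mathrm{f}}
\begin{document}

\title{Convergence of the Gauss-Newton method for norm minimization under a small Euclidean step bound: a logarithmic criterion of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-local theorems for the Gauss-Newton method applied to $\min h(F(x))$ assume that the step bound $\Delta$ is at least the a priori bound $\xi$ on the first full step. We determine how far this can be relaxed when $h$ is a norm, steps are measured in the Euclidean norm, $F'(x_0)$ is surjective and $F'$ is Lipschitz. For $\Delta\le\xi$ and subproblem solutions of least norm, the largest Kantorovich number that guarantees convergence to a zero of $F$ is, up to absolute constant factors,
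\[
1/\log\big(1+\min\{\xi/\Delta,\ m,\ 1+\log\kappa\}\big).
\]
Here $m$ is the number of equations and $\kappa$ is the condition number of $F'(x_0)$ relative to $h$. Optimality is shown by smooth weighted least squares problems on which the method leaves the nearby solution and converges to a spurious local minimizer. The criterion in terms of $\xi/\Delta$ alone holds for every even convex $h$ with a unique minimizer.

\medskip\noindent
\textsc{AMSC: 65H10, 65K05, 90C30.}
\end{abstract}

\section{Introduction}

This paper concerns the convex composite problem
\begin{equation}\label{eq:p}
\min\ h(F(x)),
\end{equation}
with $h:\R^m\to\R$ convex and $F:\R^n\to\R^m$ of class $C^1$. The Gauss-Newton method of Burke and Ferris \cite{BF} obtains its step by minimizing $h(F(x_k)+F'(x_k)d)$ over a ball $\|d\|\le\Delta$ of fixed radius. Our main interest is in the case where $h$ is a norm, which includes weighted least squares, $\ell_1$ fitting and minimax fitting.

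Semi-local theorems for this method were proved by Li and Ng \cite{LN} and, under a majorant condition, by Ferreira, Gon\c{c}alves and Oliveira \cite{FGO}; see also \cite{LN2}. Suppose that $0$ is the only minimizer of $h$, that $F'(x_0)$ is surjective and that $F'$ is $K$-Lipschitz. Put $\beta_0=\|F'(x_0)^\dagger\|$ and $\xi=\beta_0\|F(x_0)\|$. For subproblem solutions of least norm, these theorems give convergence to a zero of $F$ if
\[
\beta_0K\xi\le 1/2\qquad\text{and}\qquad \Delta\ge\xi .
\]
We call $\beta_0K\xi$ the Kantorovich number. Under these two conditions every step solves the linearized equation, so the shape of $h$ plays no part. When $\Delta<\xi$ there may be a long initial run of truncated steps, whose directions do depend on $h$.

We find the price of dropping the condition $\Delta\ge\xi$ when the ball is Euclidean. Let $h$ be any norm, let $\kappa$ be the condition number defined in \eqref{eq:kappa}, and put $N=\min\{\xi/\Delta,m,1+\log\kappa\}$. Theorem~\ref{th:conv} gives convergence, for least-norm solutions, if
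\begin{equation}\label{eq:intro}
\beta_0K\xi\,\big(1+\log(1+N)\big)\le c_0,
\end{equation}
where $c_0$ is an absolute constant. Thus $\Delta/\xi$ may be exponentially small in $1/(\beta_0K\xi)$, whatever the dimension and the norm. Moreover, every $\Delta>0$ is admissible once the Kantorovich number is below a constant multiple of $1/\log m$ or of $1/\log\log\kappa$ (for large $m$ and $\kappa$). Theorem~\ref{th:ex} shows that all three rates are optimal, simultaneously, and already for weighted least squares. In particular, no positive Kantorovich constant works for all step bounds, weights and dimensions. We determine orders of magnitude only, not best constants, and we do not treat inequality constraints.

The closest work on truncated steps concerns the ball-proximal point method \cite{Car,GLRR}, to which the iteration reduces when $F$ is affine. It then terminates within $\lceil\xi^2/\Delta^2\rceil$ steps for every $\Delta$; see \cite{RL} for refinements. The perturbation theory in \cite{AMR} assumes that each step is close to the exact step for one fixed convex function, whereas our model changes at every iteration. The global results for regularized Gauss-Newton methods in \cite{Nes,YG} measure the data in the norm that is being minimized. Measuring our data in the norm $h$ can multiply the Kantorovich number by $\kappa^2$, while \eqref{eq:intro} loses only $\log\log\kappa$.

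Several known ideas enter the proofs. Testing a subgradient of an even function against the negative of a later point is Bruck's device \cite{Bru}. We use it to bound the $2$-variation of the iterates. The errors caused by the changing Jacobian fall in the borderline case of Young's inequality \cite{You}, which we handle by the step-function decomposition used in \cite{HHK}. The example exploits the logarithmic growth of the triangular part of the Hilbert matrix \cite{KP}. It also uses geometrically separated weights, as do the long gradient paths in \cite{GBR}.

Section~\ref{sec:not} contains notation and the inequality of Young type. Section~\ref{sec:pre} describes the algorithm and bounds the length of descent sequences of a norm. The convergence theorem is stated and proved in Section~\ref{sec:main}, and its optimality in Section~\ref{sec:opt}. Section~\ref{sec:sp} gives the version under a majorant condition and the exact order of the threshold.

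\subsection{Notation and auxiliary results}\label{sec:not}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the associated operator norm. Open and closed balls are written $B(x,r)$ and $B[x,r]$, $d(x,W)$ is the distance from $x$ to $W$, and $A^\dagger$ is the Moore-Penrose inverse. Logarithms are natural. All constants implied by $O(\cdot)$ are absolute.

For a finite sequence $b=(b_k)$ of vectors or matrices, set
\[
[b]:=\max_{k_0<\dots<k_l}\Big(\sum_{i<l}\|b_{k_{i+1}}-b_{k_i}\|^2\Big)^{1/2},
\qquad \|b\|_V:=\max_k\|b_k\|+[b].
\]
The following facts are immediate from Minkowski's inequality and the definition.

\begin{proposition}\label{pr:var}
The $2$-variation $[\cdot]$ is a seminorm, and:
\begin{itemize}
\item[{\bf i)}] $\|b\|_V\le3(\sum_k\|b_k\|^2)^{1/2}$ and $\|(A_kb_k)\|_V\le\|A\|_V\|b\|_V$;
\item[{\bf ii)}] $[(\Phi(b_k))]\le L[b]$ if $\Phi$ is $L$-Lipschitz, and $[(b_{j(k)})]\le[b]$ if $j$ is nondecreasing;
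\item[{\bf iii)}] appending a term at distance $t$ from the last one increases $[b]$ by at most $t$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{le:young}
Let $x=(x_0,\dots,x_T)$ and $b=(b_0,\dots,b_{T-1})$ be sequences in $\R^n$, and put $d_k=x_{k+1}-x_k$. If $[x]\le W$ and $\sum_k\|d_k\|\le2^lW$ for an integer $l\ge0$, then
\[
\Big|\sum_k\ip{b_k}{d_k}\Big|\le(4l+1)\,W\,\|b\|_V .
\]
\end{lemma}

\begin{proof}
We may assume that $\|b\|_V=1$. Let $b^0=0$. For $j\ge1$, put $b^j_0=b_0$ and, for $k\ge1$, put $b^j_k=b^j_{k-1}$ if $\|b_k-b^j_{k-1}\|\le2^{-j}$ and $b^j_k=b_k$ otherwise. For every $j\ge0$ we have $\|b_k-b^j_k\|\le2^{-j}$, and $b^j$ has fewer than $4^j$ jumps because $[b]\le1$.

Hence $b^j-b^{j-1}$ is bounded by $3\cdot2^{-j}$ and is constant on each of at most $4^j+4^{j-1}$ consecutive intervals. Summing $d_k$ over these intervals and using the Cauchy-Schwarz inequality, we get
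\[
\Big|\sum_k\ip{b^j_k-b^{j-1}_k}{d_k}\Big|\le3\cdot2^{-j}(4^j+4^{j-1})^{1/2}W\le4W .
\]
Add these inequalities for $j=1,\dots,l$, and note that $|\sum_k\ip{b_k-b_k^l}{d_k}|\le W$.
\end{proof}

\section{Preliminaries}\label{sec:pre}

For $\Delta\in(0,\infty)$, let $D_\Delta(x)$ be the nonempty compact set of minimizers of $d\mapsto h(F(x)+F'(x)d)$ on $B[0,\Delta]$. The method of \cite{BF,FGO,LN} is the following.

\begin{algorithm}\label{alg}
Fix $\Delta\in(0,\infty)$, $\eta\ge1$ and $x_0\in\R^n$. For $k=0,1,\dots$, choose
\[
d_k\in D_\Delta(x_k)\quad\text{with}\quad\|d_k\|\le\eta\,d(0,D_\Delta(x_k)),
\]
and put $x_{k+1}=x_k+d_k$.
\end{algorithm}

The method is usually stopped when $0\in D_\Delta(x_k)$. In the form above, the sequence is constant from that point on. Replacing a norm $h$ by $h^2$ does not change the sets $D_\Delta(x)$.

We define the linearized residuals
\[
r_0:=F(x_0),\qquad r_{k+1}:=F(x_k)+F'(x_k)d_k .
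\]
The optimality conditions of the subproblem provide $\zeta_k$ and $\alpha_k\ge0$ such that
\begin{equation}\label{eq:kkt}
\zeta_k\in\partial h(r_{k+1}),\qquad F'(x_k)^T\zeta_k+\alpha_kd_k=0,\qquad\alpha_k(\Delta-\|d_k\|)=0 .
\end{equation}

\subsection{Regularity}\label{sec:reg}

When the minimizer set of $h$ is $\{0\}$, the Robinson condition used in \cite{FGO,LN} says that $J_0:=F'(x_0)$ is surjective. In that case we put
\[
\beta_0:=\|J_0^\dagger\|,\qquad\xi:=\beta_0\|F(x_0)\| .
\]
Unlike the parameter of the same name in \cite{FGO}, our $\xi$ does not contain the factor $\eta$. If $h$ is a norm, we also put
\begin{equation}\label{eq:kappa}
\kappa:=\max\big\{h(J_0d)/h(J_0d'):\ d,d'\in(\ker J_0)^\perp,\ \|d\|=\|d'\|=1\big\}.
\end{equation}
For $h(y)=\|Ay\|$ with $A$ invertible, this is the spectral condition number of $AJ_0$.

\begin{proposition}\label{pr:reg}
Suppose that $J_0J_0^T=I$ and that $F'$ is $\omega$-Lipschitz on $B[x_0,R]$, where $\omega R\le1/2$. Then $S(x):=(F'(x)J_0^T)^{-1}$ exists on this ball, satisfies $S(x_0)=I$ and $\|S(x)\|\le2$, and is $4\omega$-Lipschitz. In particular, $J_0^TS(x)$ is a right inverse of $F'(x)$ of norm at most $2$.
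\end{proposition}

\begin{proof}
We have $\|F'(x)J_0^T-I\|\le1/2$ and $S(x)-S(y)=S(x)(F'(y)-F'(x))J_0^TS(y)$.
\end{proof}

\subsection{Descent sequences of a norm}

The next lemma is the source of the quantities $m$ and $\log\kappa$ in our criterion. Its first bound uses the segment argument of \cite{Car}.

\begin{lemma}\label{le:count}
Let $h$ be a norm on $\R^m$ with $\sigma\|y\|\le h(y)\le\kappa\sigma\|y\|$ for some $\sigma>0$. Let $s>0$, and let $r_0,\dots,r_T$ be nonzero vectors in $B[0,\rho]$ such that
\[
h(r_{k+1})\le h(y)\qquad\text{for all }y\in B[r_k,s],\quad k<T .
\]
Then $Ts\le\rho\min\{1+\log\kappa,\ 5m^2\}$.
\end{lemma}

\begin{proof}
The numbers $t_k:=h(r_k)$ are positive and nonincreasing. For $k<T$, positivity of $t_{k+1}$ gives $s<\|r_k\|\le\rho$. The function $\phi_\sigma(t):=\min\{\rho/t,1/\sigma\}$ is nonincreasing, and
\begin{equation}\label{eq:int}
\int_0^{A\sigma\rho}\phi_\sigma(t)\,dt=\rho(1+\log A),\qquad A\ge1 .
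\end{equation}
Moving from $r_k$ towards $0$ shows that $t_{k+1}\le(1-s/\|r_k\|)t_k$. Therefore
\[
s\le(t_k-t_{k+1})\frac{\|r_k\|}{t_k}\le\int_{t_{k+1}}^{t_k}\phi_\sigma(t)\,dt .
\]
Since $t_0\le\kappa\sigma\rho$, summation gives the first bound.

By John's theorem \cite{John}, there are orthonormal coordinates and numbers $0<\sigma_1\le\dots\le\sigma_m$ such that
\[
\sum_i\sigma_i^2y_i^2\le h(y)^2\le m\sum_i\sigma_i^2y_i^2 .
\]
Let $i(k)$ be the least $i$ with $t_k<2\sqrt m\,\rho\sigma_i$. This index exists and is nonincreasing in $k$, so it changes fewer than $m$ times.

Suppose that $i(k)=i(k+1)=i$. Write $r_k=y'+y''$, where $y''$ collects the coordinates of index less than $i$. By minimality of $i(k+1)$ we have $h(y'')\le t_{k+1}/2$. Hence $y''\notin B[r_k,s]$, that is, $\|y'\|>s$. Moving from $r_k$ towards $y''$ and using convexity, we get $t_{k+1}\le t_k-st_k/(2\|y'\|)$. As $\|y'\|\le\min\{\rho,t_k/\sigma_i\}$, it follows that
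\[
s\le2\int_{t_{k+1}}^{t_k}\phi_{\sigma_i}(t)\,dt .
\]
By \eqref{eq:int}, the steps of this kind with a given $i$ contribute at most $\rho(2+\log 4m)$ to $Ts$. Each step at which $i(k)$ changes contributes $s<\rho$. Thus $Ts\le m\rho(3+\log4m)\le5m^2\rho$.
\end{proof}

\section{Semi-local analysis under a small step bound}\label{sec:main}

We can now state the convergence theorem.

\begin{theorem}\label{th:conv}
There is an absolute constant $c_0>0$ with the following property. Let $h:\R^m\to\R$ be convex and even, with minimizer set $\{0\}$. Let $F:\R^n\to\R^m$ be continuously differentiable, with $F'(x_0)$ surjective and $F(x_0)\ne0$. Take $\eta\ge1$ and $\Delta>0$, and suppose that $F'$ is $K$-Lipschitz on $B[x_0,4\eta\xi]$. Put
\[
N:=\begin{cases}\min\{\xi/\Delta,\ m,\ 1+\log\kappa\}&\text{if $h$ is a norm},\\ \xi/\Delta&\text{otherwise},\end{cases}
\]
and assume that
\begin{equation}\label{eq:crit}
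\beta_0K\xi\,\big(\eta^2+\log(1+N)\big)\le c_0 .
\end{equation}
Then every sequence generated by Algorithm~\ref{alg} stays in $B[x_0,4\eta\xi]$ and converges $R$-quadratically to a zero of $F$. Moreover, there is an index $T\le4\xi^2/\Delta^2$ such that, for all $k\ge T$,
\begin{equation}\label{eq:quad}
F(x_k)+F'(x_k)d_k=0,\qquad\|d_{k+1}\|\le\eta\beta_0K\|d_k\|^2\le\|d_k\|/2 .
\end{equation}
\end{theorem}

\begin{remark}
For $\eta=1$, condition \eqref{eq:crit} holds if $0<\beta_0K\xi\le c_0/4$ and
\[
\Delta\ge\xi\exp\big(-c_0/(2\beta_0K\xi)\big).
\]
\end{remark}

The hypotheses of Theorem~\ref{th:conv} are in force for the rest of this section.

\subsection{Proof of convergence}

Replace $F$ by $(J_0J_0^T)^{-1/2}F$ and $h$ by $h\circ(J_0J_0^T)^{1/2}$. This changes neither the iterates nor $\kappa$. Keeping the original values of $\xi$ and $\omega:=\beta_0K$, we may therefore assume that
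\[
J_0J_0^T=I,\qquad\|F(x_0)\|\le\xi,\qquad F'\text{ is $\omega$-Lipschitz on }B[x_0,4\eta\xi].
\]
If $h$ is a norm, $\kappa$ is now the ratio of its extreme values on the unit sphere. Put $\epsilon:=\omega\xi$. We take $c_0\le1/8$, so that Proposition~\ref{pr:reg} applies with $R=4\eta\xi$. The constants implied by $O(\cdot)$ below do not depend on $c_0$.

The total length of the truncated steps may be much larger than $\xi$. The main point is that their $2$-variation is not.

\begin{lemma}\label{le:main}
If $r_1,\dots,r_T$ are nonzero, then $\|d_k\|=\Delta$ for $k<T$, and the sequence $x=(x_0,\dots,x_T)$ satisfies $[x]\le2\xi$.
\end{lemma}

\begin{proof}
We use induction on $T$, the case $T=0$ being trivial. Let $T\ge1$. The linearized equation at $x_0$ has a solution of norm at most $\xi$, so $r_1\neq0$ forces $\Delta<\xi$. The induction hypothesis and Proposition~\ref{pr:var} give $[x]\le3\xi$. In particular, $x_0,\dots,x_T\in B[x_0,3\xi]$. Write $J_k=F'(x_k)$ and $S_k=S(x_k)$.

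For $k<T$ the point $r_{k+1}$ does not minimize $h$, so $\zeta_k\ne0$ in \eqref{eq:kkt}. Since $J_k^T$ is injective, $\alpha_k>0$. With $g_k:=\zeta_k/\alpha_k$ we obtain
\begin{equation}\label{eq:g}
\|d_k\|=\Delta,\qquad d_k=-J_k^Tg_k,\qquad g_k=-S_k^TJ_0d_k .
\end{equation}
It follows that $T\Delta^2\le[x]^2\le9\xi^2$.

Put $z_k:=F(x_0)+J_0(x_k-x_0)$. The map $y\mapsto F(y)-F(x_0)-J_0(y-x_0)$ vanishes at $x_0$ and is $3\epsilon$-Lipschitz on $B[x_0,3\xi]$. Also, $\|F(x_k)-r_k\|\le\omega\Delta^2/2$, and the sum of these errors is at most $9\epsilon\xi/2$. Propositions~\ref{pr:var} and~\ref{pr:reg} now give
\begin{equation}\label{eq:V}
\begin{gathered}
\|z\|_V+\|r\|_V=O(\xi),\qquad\|r-z\|_V=O(\epsilon\xi),\\
\|(S_k-I)\|_V+\|(J_k-J_0)\|_V=O(\epsilon).
\end{gathered}
\end{equation}

\emph{The length of the path.} Let $k<T$ and $y\in B[r_k,\Delta/4]$. The vector $d=J_0^TS_k(y-F(x_k))$ satisfies $F(x_k)+J_kd=y$ and $\|d\|\le\Delta/2+\omega\Delta^2\le\Delta$. Hence
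\begin{equation}\label{eq:desc}
h(r_{k+1})\le h(y)\qquad\text{for all }y\in B[r_k,\Delta/4].
\end{equation}
(A similar inclusion of balls is used in \cite{AMR}.) In particular, $h(r_k)$ is nonincreasing. We already know that $T\Delta\le9\xi(\xi/\Delta)$. If $h$ is a norm, Lemma~\ref{le:count} also applies, with $s=\Delta/4$ and $\rho=O(\xi)$. In all cases $T\Delta=O(\xi(1+N)^2)$. Thus Lemma~\ref{le:young}, with $W=3\xi$, yields
\begin{equation}\label{eq:Y}
\Big|\sum_{k<T}\ip{b_k}{d_k}\Big|=O(L\xi\|b\|_V),\qquad L:=1+\log(1+N),
\end{equation}
for every sequence $b$. By \eqref{eq:crit}, $L\epsilon\le c_0$.

\emph{Motion orthogonal to $\ker J_0$.} Fix a partition $0=k_0<\dots<k_l=T$, and let $j(k)$ be the least partition point greater than $k$. Since $h$ is even,
\[
h(-r_{j(k)})=h(r_{j(k)})\le h(r_{k+1}).
\]
The subgradient inequality gives $\ip{g_k}{r_{k+1}+r_{j(k)}}\ge0$. By \eqref{eq:g} and $J_0d_k=z_{k+1}-z_k$, this means that
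\[
\ip{z_{k+1}-z_k}{z_{k+1}+z_{j(k)}}\le\ip{J_0^Tb_k}{d_k},
\]
where $b_k:=z_{k+1}+z_{j(k)}-S_k(r_{k+1}+r_{j(k)})$. From \eqref{eq:V} and Proposition~\ref{pr:var} we have $\|b\|_V=O(\epsilon\xi)$. So, by \eqref{eq:Y}, the right-hand sides sum to $O(c_0\xi^2)$. For the left-hand sides we use
\begin{align*}
2\sum_k\ip{z_{k+1}-z_k}{z_{k+1}}&\ge\|z_T\|^2-\|z_0\|^2,\\
2\sum_k\ip{z_{k+1}-z_k}{z_{j(k)}}&=\|z_T\|^2-\|z_0\|^2+\sum_i\|z_{k_{i+1}}-z_{k_i}\|^2 .
\end{align*}
As the partition is arbitrary and $\|z_0\|\le\xi$, we conclude that $[z]^2\le(2+O(c_0))\xi^2$.

\emph{Motion along $\ker J_0$.} Let $Q=I-J_0^TJ_0$. Since $QJ_0^T=0$, \eqref{eq:g} gives
\[
Qd_k=E_kd_k,\qquad E_k:=Q(J_k-J_0)^TS_k^TJ_0,
\]
and $\|E\|_V=O(\epsilon)$ by \eqref{eq:V}. Take a partition that realizes $[Qx]$, and put $a_k=Q(x_{k_{i+1}}-x_{k_i})$ for $k_i\le k<k_{i+1}$. Then $\|a\|_V\le3[Qx]$, and \eqref{eq:Y} gives
\[
[Qx]^2=\sum_k\ip{a_k}{Qd_k}=\sum_k\ip{E_k^Ta_k}{d_k}=O(c_0\xi[Qx]).
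\]
Therefore $[x]\le[z]+[Qx]\le(\sqrt2+O(c_0))\xi$. This is at most $2\xi$ if $c_0$ is small enough.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:conv}.}
By Lemma~\ref{le:main} there is a first index $T$ with $r_{T+1}=0$, and it satisfies $T\Delta^2\le4\xi^2$ and $\|x_T-x_0\|\le2\xi$. Whenever the linearized equation at a point $x$ has a solution in $B[0,\Delta]$, the set $D_\Delta(x)$ consists of all such solutions, and so contains the one of least norm. Hence $\|d_T\|\le\eta\xi$ if $T=0$. If $T\ge1$, the same bound follows from $\Delta<\xi$.

Suppose that $r_{j+1}=0$ and $\|d_j\|\le2^{T-j}\eta\xi$ for $T\le j\le k$. Then $x_{k+1}\in B[x_0,4\eta\xi]$ and $\|F(x_{k+1})\|\le\omega\|d_k\|^2/2$. By Proposition~\ref{pr:reg} and $\eta^2\epsilon\le1/2$, the linearized equation at $x_{k+1}$ has a solution of norm at most
\[
\omega\|d_k\|^2\le\|d_k\|/(2\eta)\le\Delta .
\]
So $r_{k+2}=0$ and $\|d_{k+1}\|\le\eta\omega\|d_k\|^2\le\|d_k\|/2$. This proves \eqref{eq:quad} by induction. The sequence therefore has a limit $x_*$, with $F(x_*)=0$ and $\|x_*-x_k\|\le2\|d_k\|$ for $k\ge T$. The rate follows from \eqref{eq:quad}.\qed

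\section{Optimality of the criterion}\label{sec:opt}

In this section we show that the logarithm in \eqref{eq:crit} cannot be replaced by a function of smaller order. A weighted $\ell_p$ norm is one of the form $h(y)=(\sum_i\lambda_i^p|y_i|^p)^{1/p}$ with all $\lambda_i>0$.

\begin{theorem}\label{th:ex}
There is an absolute constant $c_1$ with the following property. Let $\eta\ge1$ and $p\in[1,\infty)$, and let $N$ be sufficiently large in terms of $\eta$. Then there exist $m\le N$, a $C^\infty$ map $F:\R^m\to\R^m$ whose only zero is $0$, a point $x_0$ with $F'(x_0)$ invertible, and a weighted $\ell_p$ norm $h$ with $1+\log\kappa\le N$, such that:
\begin{itemize}
\item[{\bf i)}] $F'$ is $K$-Lipschitz on $B(0,4)$, this ball contains $B[x_0,4\eta\xi]$, and
\[
\beta_0K\xi\le c_1/\log N;
\]
\item[{\bf ii)}] for every $\Delta\in(0,\xi/N]$, every sequence generated by Algorithm~\ref{alg} stays in $B(0,4)$ and converges to a local minimizer of \eqref{eq:p} at which $F\ne0$.
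\end{itemize}
\end{theorem}

The weights will force the method to correct the equations one at a time. Each correction slightly moves an extra variable $v$. The linear part of $F$ moves $v$ towards $0$, while the nonlinear part moves it away from $0$ with a coefficient that is a harmonic sum. The second effect wins once $v$ exceeds a constant multiple of $1/\log N$.

\subsection{The example}

Let $\nu=\lfloor N^{1/20}\rfloor$. Throughout the section $\nu$ is taken sufficiently large, and $o(\cdot)$ refers to $\nu\to\infty$. Put
\[
M=\nu^8,\qquad m=M+1,\qquad\delta=\nu^{-20},\qquad\ell=\nu^{-3}\log^2\nu,\qquad\Lambda=\sum_{j=2}^\nu\frac1j .
\]
Let $\theta=\nu^{-4}(1,\dots,1)$, a unit vector in $\R^M$. Let $H$ be the block diagonal matrix with $\nu^7$ blocks of size $\nu$, each having zero diagonal and off-diagonal entries $1/(i-j)$. It is skew-symmetric. Moreover $\|H\|\le\pi$ (Hilbert's inequality), since each block is a section of the Toeplitz matrix whose symbol has modulus $|\pi-t|$ on $(0,2\pi)$. Thus
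\[
U(v):=\exp\big((v-v^2/2)H\big)
\]
is orthogonal and $U'(v)=(1-v)HU(v)$.

Fix a nondecreasing $C^\infty$ function $\chi$ such that $\chi(v)=v$ for $v\le1/8$ and $\chi$ is constant on $[1/4,\infty)$. For $(u,v)\in\R^M\times\R$ define
\begin{equation}\label{eq:F}
G(u,v):=U(v)u-v\theta,\qquad F(u,v):=(G(u,v),\chi(v)).
\end{equation}
The starting point and the weights are
\[
x_0=(0,v_0),\qquad v_0=24/\Lambda,\qquad\lambda_i=\delta^{2i}\quad(1\le i\le m).
\]
Besides the separability of $h^p$, we use only these properties of $h$:
\begin{equation}\label{eq:h}
\begin{gathered}
\max_j\lambda_j|y_j|\le h(y)\le\sum_j\lambda_j|y_j|,\\
\zeta\in\partial h(y)\ \Longrightarrow\ \ip{\zeta}{y}=h(y),\quad|\zeta_j|\le\lambda_j,\quad\zeta_jy_j\ge0 .
\end{gathered}
\end{equation}

\begin{proposition}\label{pr:data}
This example has all the properties in Theorem~\ref{th:ex} that precede item~{\bf ii}. Moreover, $\xi/N\le\delta$.
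\end{proposition}

\begin{proof}
Clearly $0$ is the only zero of $F$. The map $F$ and its first two derivatives are $O(1)$ on $B(0,4)$, so we may take $K=O(1)$. Since $v_0<1/8$,
\[
F'(x_0)=\begin{pmatrix}U(v_0)&-\theta\\0&1\end{pmatrix}.
\]
This matrix and its inverse have norm at most $2$. Hence $\beta_0\le2$ and $\xi\le2\sqrt2\,v_0=O(1/\log N)$. This gives item {\bf i} and $\xi/N\le\delta$. By \eqref{eq:h}, $\kappa\le4m\lambda_1/\lambda_m$. Thus both $m$ and $1+\log\kappa$ are $O(\nu^8\log\nu)$, and so at most $N$.
\end{proof}

\subsection{Behavior of the Gauss-Newton sequence}

Fix $\Delta\le\delta$ and a sequence $x_k=(u_k,v_k)$ generated by Algorithm~\ref{alg}. Put
\begin{gather*}
w_k=U(v_k)u_k,\qquad y_k=G(x_k)=w_k-v_k\theta,\qquad q_k=(1-v_k)Hw_k-\theta,\\
a_k=U(v_k)(u_{k+1}-u_k),\qquad b_k=v_{k+1}-v_k .
\end{gather*}
Then $\|a_k\|^2+b_k^2\le\Delta^2$, and
\begin{gather}
r_{k+1}=\big(y_k+a_k+b_kq_k,\ \chi(v_k)+\chi'(v_k)b_k\big),\label{eq:r}\\
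w_{k+1}=U(v_{k+1})U(v_k)^{-1}(w_k+a_k).\label{eq:w}
\end{gather}
While the iterates lie in $B(0,4)$, the vectors $r_k,w_k,y_k,q_k$ are $O(1)$, their increments are $O(\Delta)$, and $r_k-F(x_k)=O(\Delta^2)$.

Let $P_i$ be the projection onto the first $i$ coordinates, with $P_0=0$. A second subscript denotes a coordinate. For $0\le i\le M$ put
\[
\Theta_i:=\delta^{2i+1},\qquad k_i:=\inf\{k:\ h(r_k)\le\Theta_i\}.
\]
By \eqref{eq:h}, $k_0=0$. For $i\ge1$, \emph{phase $i$} consists of the steps $k$ with $k_{i-1}\le k<k_i$. Such a step is \emph{ordinary} if $k+1<k_i$. Each phase has at most one step that is not ordinary.

\begin{lemma}\label{le:step}
Let $k$ be a step of phase $i$, and suppose that $x_0,\dots,x_k\in B(0,3)$. Then $h(r_{k+1})\le h(r_k)$. If the step is ordinary, then:
\begin{itemize}
\item[{\bf i)}] $h(r_{k+1})\le\big(1-\Delta/(4\|P_ir_k\|)\big)h(r_k)$;
\item[{\bf ii)}] $(I-P_i)a_k=O(\delta\Delta)$ and $b_k=\ip{q_k}{a_k}+O(\delta\Delta)$;
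\item[{\bf iii)}] $|y_{k+1,j}|\le|y_{k,j}|+\Delta|q_{k,j}|+O(\Delta^2)$ for $1\le j\le M$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $h(r_k)>\Theta_i$, whereas $h((I-P_i)r_k)=O(\lambda_{i+1})$ and $\lambda_{i+1}=\delta\Theta_i$. So $P_ir_k\ne0$. Put $t=\min\{1,\Delta/(2\|P_ir_k\|)\}$, and note that $\Delta^2=O(t)$. In the variables of \eqref{eq:r}, consider the trial step
\[
b=0,\qquad a=P_M(r_k-F(x_k))-tP_ir_k .
\]
Its length is at most $\Delta$. Its linearized residual is $(1-t)r_k+t(I-P_i)r_k$, except for an error $O(\Delta^2)$ in the last coordinate. As $\lambda_m\le\lambda_{i+1}$, we get
\[
h(r_{k+1})\le(1-t)h(r_k)+t\Theta_i/2\le(1-t/2)h(r_k).
\]
If $t=1$, the step is not ordinary. This proves the first assertion and item {\bf i}.

Now let the step be ordinary. Write the subgradient in \eqref{eq:kkt} as $\zeta=(\zeta',\zeta'')\in\R^M\times\R$ and the multiplier as $\alpha$. Then
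\[
\alpha a_k=-\zeta',\qquad\alpha b_k=-\ip{q_k}{\zeta'}-\chi'(v_k)\zeta'' .
\]
By \eqref{eq:h}, $\Theta_i<h(r_{k+1})=O(\|\zeta\|)$ and $\|(I-P_i)\zeta\|\le2\delta\Theta_i=O(\delta\|\zeta\|)$. Hence $0<\|\zeta\|\le2\|\zeta'\|\le2\alpha\Delta$, and item {\bf ii} follows on dividing by $\alpha$.

Finally, \eqref{eq:h} gives $a_{k,j}r_{k+1,j}\le0$. Therefore
\[
|r_{k+1,j}|\le|r_{k+1,j}-a_{k,j}|=|y_{k,j}+b_kq_{k,j}|,
\]
which implies item {\bf iii}.
\end{proof}

By \eqref{eq:h}, $h(r)\le\Theta_j$ implies $\|P_jr\|\le2\delta$. So, as long as the iterates remain in $B(0,3)$, the monotonicity in Lemma~\ref{le:step} gives
\begin{equation}\label{eq:past}
P_jr_k=O(\delta),\qquad P_jy_k=O(\delta)\qquad\text{for }k_j\le k\le k_M .
\end{equation}
We next compute the change in $v$ over the $\nu$ phases that belong to one block of $H$.

\begin{lemma}\label{le:block}
Let $0\le s<\nu^7$ be an integer, and put $k^-=k_{s\nu}$ and $k^+=k_{(s+1)\nu}$. Suppose that $k^-<\infty$, that $x_0,\dots,x_{k^-}\in B(0,3)$, and that
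\[
\bar v:=v_{k^-}\in[0,2],\qquad\|(I-P_{s\nu})w_{k^-}\|\le2s\nu\delta .
\]
Then $(k^+-k^-)\Delta\le\ell$, the iterates up to $x_{k^+}$ lie in $B(0,3)$, and
\[
\|(I-P_{(s+1)\nu})w_{k^+}\|\le2(s+1)\nu\delta .
\]
Moreover, there is a polynomial $\psi\ge1$, with $\psi\le3$ on $[0,1]$, such that
\begin{equation}\label{eq:drift}
\int_{\bar v}^{v_{k^+}}\psi(v)\,dv=\nu^{-7}\Big(\Lambda\bar v^2(1-\bar v)-\bar v+O(\nu^{-1}\log^6\nu)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Split each vector of $\R^M$ into its past, current and future parts, marked by the superscripts $\pa,\cu,\fu$. They consist of the first $s\nu$ coordinates, the next $\nu$, and the rest. The matrices $H$ and $U(v)$ respect this splitting. Note that $\|\theta^\cu\|\le\ell$ and $M\delta=o(\ell^3)$.

\emph{Duration of the block.} Put $k^*=\min\{k^+,k^-+\lfloor\ell/\Delta\rfloor\}$. We consider only indices between $k^-$ and $k^*$, and sums over steps run over $k^-\le k<k^*$. By \eqref{eq:past} and the hypotheses, $\|x_{k^-}\|\le2\sqrt2+o(1)$. All the iterates considered are within $\ell$ of $x_{k^-}$, so they lie in $B(0,3)$. Using $\|w_k^\cu\|=\|u_k^\cu\|$ and \eqref{eq:w}, we get
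\begin{equation}\label{eq:cur}
|v_k-\bar v|\le\ell,\qquad\|w_k^\cu\|+\|q_k^\cu\|=O(\ell),\qquad w_{k+1}^\cu-w_k^\cu=a_k^\cu+O(\Delta\ell).
\end{equation}
At most $\nu$ of the steps are not ordinary. If $i(k)$ is the phase of step $k$, item {\bf ii} of Lemma~\ref{le:step} gives
\begin{equation}\label{eq:fut}
\sum_k\|(I-P_{i(k)})a_k\|\le\nu\Delta+O(\delta\ell)\le2\nu\delta .
\end{equation}

For a current index $j$ we have $|y_{k^-,j}|\le2\nu^{-4}+2M\delta$. By item {\bf iii} of Lemma~\ref{le:step} and \eqref{eq:cur}, the total increase of $|y_{k,j}|$ is $O(\ell^2+\nu\delta)=o(\nu^{-4})$. Together with \eqref{eq:past}, this shows that $\|P_ir_k\|\le3\nu^{-4}$ during phase $i$. By item {\bf i}, each ordinary step therefore multiplies $h(r_k)$ by at most $\exp(-\Delta\nu^4/12)$. Since $\Theta_{i-1}/\Theta_i=\nu^{40}$, each phase contributes at most $480\nu^{-4}\Delta^{-1}\log\nu$ ordinary steps. Thus
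\[
(k^*-k^-)\Delta\le480\nu^{-3}\log\nu+\nu\Delta<\ell-\Delta,
\]
and so $k^*=k^+$. The bound on $w^\fu_{k^+}$ follows from \eqref{eq:fut}, because \eqref{eq:w} gives $\|w^\fu_{k+1}\|\le\|w^\fu_k\|+\|a^\fu_k\|$. It remains to prove \eqref{eq:drift}.

\emph{Contribution of the current coordinates.} Let $s\nu\le j\le(s+1)\nu$. From \eqref{eq:past}, \eqref{eq:cur}, \eqref{eq:fut} and the hypothesis on $w_{k^-}$,
\[
P_jw_k^\cu=\bar vP_j\theta^\cu+O(\ell^2)\quad(k\ge k_j),\qquad(I-P_j)w_k^\cu=O(\ell^2)\quad(k\le k_j).
\]
Fix a current index $i$, and let $e_i$ be the $i$-th coordinate vector. For $k_{i-1}\le k\le k_i$ put
\[
\tilde w_k=\bar vP_{i-1}\theta^\cu+w_{k,i}e_i,\qquad\tilde q_k=(1-\bar v)H\tilde w_k-\theta^\cu .
\]
The preceding estimates, with $j=i-1$ and $j=i$, give
\[
w_k^\cu-\tilde w_k=O(\ell^2),\qquad q_k^\cu-\tilde q_k=O(\ell^2),\qquad w_{k_i,i}-w_{k_{i-1},i}=\bar v\nu^{-4}+O(\ell^2).
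\]
The vectors $\tilde q_k$ are $O(\ell)$, and so is the sum of the norms of their increments. Using \eqref{eq:cur} and then summing by parts, we obtain
\begin{align*}
\sum_{\text{phase }i}\ip{q_k^\cu}{a_k^\cu}
&=\sum_{\text{phase }i}\ip{\tilde q_k}{w_{k+1}^\cu-w_k^\cu}+O(\ell^3)\\
&=\sum_{\text{phase }i}\ip{\tilde q_k}{\tilde w_{k+1}-\tilde w_k}+O(\ell^3).
\end{align*}
Only the $i$-th coordinate of $\tilde w_k$ varies. Since $H_{ii}=0$, the number
\[
\tilde q_{k,i}=\nu^{-4}\big(\bar v(1-\bar v)\tau_i-1\big),\qquad\tau_i:=\sum_{s\nu<j<i}\frac1{i-j},
\]
does not depend on $k$. Hence phase $i$ contributes $\nu^{-8}(\bar v^2(1-\bar v)\tau_i-\bar v)+O(\ell^3)$. The sum of $\tau_i$ over the block is $\sum_{j=1}^{\nu-1}(\nu-j)/j=\nu\Lambda$. Therefore
\begin{equation}\label{eq:gain}
\sum_k\ip{q_k^\cu}{a_k^\cu}=\nu^{-7}\big(\Lambda\bar v^2(1-\bar v)-\bar v\big)+O(\nu\ell^3).
\end{equation}

\emph{Contribution of the other coordinates.} By \eqref{eq:fut}, $\sum_k\ip{q_k^\fu}{a_k^\fu}=O(\nu\delta)$. By \eqref{eq:r},
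\[
a_k^\pa=y_{k+1}^\pa-y_k^\pa-b_kq_k^\pa+O(\Delta^2).
\]
Here $y_k^\pa=O(\delta)$ by \eqref{eq:past}, so summation by parts gives
\[
\sum_k\ip{q_k^\pa}{a_k^\pa}=-\sum_k\|q_k^\pa\|^2b_k+O(\delta).
\]
Item {\bf ii} of Lemma~\ref{le:step} implies that $\sum_kb_k=\sum_k\ip{q_k}{a_k}+O(\nu\delta)$. Combining these relations, we find
\begin{equation}\label{eq:bal}
\sum_k(1+\|q_k^\pa\|^2)b_k=\sum_k\ip{q_k^\cu}{a_k^\cu}+O(\nu\delta).
\end{equation}
Since $w_k^\pa=v_k\theta^\pa+O(\delta)$ and $H$ is skew-symmetric, $1+\|q_k^\pa\|^2=\psi(v_k)+O(\delta)$, where
\[
\psi(v):=1+\|\theta^\pa\|^2+v^2(1-v)^2\|H\theta^\pa\|^2 .
\]
On $[0,1]$ we have $\psi\le2+\pi^2/16<3$. Finally, $\psi(v_k)b_k=\int_{v_k}^{v_{k+1}}\psi+O(\Delta^2)$. So the left side of \eqref{eq:bal} equals the integral in \eqref{eq:drift} up to $O(\delta)$. As $\nu\ell^3=\nu^{-8}\log^6\nu$, \eqref{eq:gain} completes the proof.
\end{proof}

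\noindent{\bf Proof of Theorem~\ref{th:ex}.}
By Proposition~\ref{pr:data}, only item {\bf ii} remains. Write $V_s=v_{k_{s\nu}}$. Suppose that the hypotheses of Lemma~\ref{le:block} hold for $s$ and that $V_s\in[v_0,1+\ell]$, as is the case for $s=0$. Then $|V_{s+1}-V_s|\le\ell$. If $V_s\ge1$, the right side of \eqref{eq:drift} is negative, so $V_{s+1}<V_s$. If $V_s\le3/4$, then, since $\Lambda V_s\ge24$ and $\Lambda V_s^2\ge576/\Lambda$, that right side is at least
\[
\nu^{-7}\Lambda V_s^2\Big(\frac14-\frac1{24}-o(1)\Big)\ge\frac{\Lambda V_s^2}{5\nu^7}.
\]
In this case $V_{s+1}-V_s\ge\Lambda V_s^2/(15\nu^7)$ and $V_{s+1}\le V_s+\ell\le16V_s/15$. Hence
\begin{equation}\label{eq:recip}
\frac1{V_s}-\frac1{V_{s+1}}\ge\frac{\Lambda}{16\nu^7}\qquad\text{if }V_s\le3/4 .
\end{equation}
In all cases $V_{s+1}\in[v_0,1+\ell]$. By induction, Lemma~\ref{le:block} applies to all $\nu^7$ blocks.

Since $1/V_0=\Lambda/24$, inequality \eqref{eq:recip} cannot hold for every block. So some $V_s$ exceeds $3/4$, and all later ones are at least $3/4-\ell$. Thus $k_M$ is finite, the iterates up to $\hat x:=x_{k_M}$ lie in $B(0,3)$, and
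\[
v_{k_M}\ge2/3,\qquad G(\hat x)=O(\delta).
\]

In the region $v>1/4$, the last component of $F$ is a positive constant. There, Algorithm~\ref{alg} for $(F,h)$ coincides with Algorithm~\ref{alg} for $(G,\hat h)$, where $\hat h$ is the restriction of $h$ to $\R^M$. Every zero of $G$ in this region is a local minimizer of $h\circ F$ with $F\ne0$.

If $G(\hat x)=0$, the sequence stays at $\hat x$. Otherwise we apply Theorem~\ref{th:conv} to $(G,\hat h)$ with starting point $\hat x$. We have $G'(\hat x)G'(\hat x)^T=I+q_{k_M}q_{k_M}^T$, so the corresponding constants satisfy $\hat\beta_0\le1$ and $\hat\xi=O(\delta)$. Condition \eqref{eq:crit} holds for large $\nu$, because $\delta(\eta^2+\log(1+M))\to0$. For large $\nu$, the ball $B[\hat x,4\eta\hat\xi]$ also lies in $B(0,4)\cap\{v>1/2\}$. By induction, the two algorithms agree at every later step. The sequence therefore stays in this ball and converges to a zero of $G$.\qed

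\section{Special cases}\label{sec:sp}

\subsection{Convergence under a majorant condition}

Following \cite{FGO}, a twice differentiable $f:[0,R)\to\R$ is a majorant function for $F$ on $B(x_0,R)$ if $f(0)=0$, $f'(0)=-1$, $f'$ is convex and strictly increasing, and
\[
\|F'(y)-F'(x)\|\le f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)
\]
whenever $\|y-x\|+\|x-x_0\|<R$.

\begin{corollary}
In Theorem~\ref{th:conv}, replace the Lipschitz hypothesis by the existence of a majorant function $f$ for $F$ on $B(x_0,R)$, with $R>4\eta\xi$. Then the theorem holds with $K=f''(4\eta\xi)$.
\end{corollary}

\begin{proof}
Since $f''$ is nondecreasing, every $x\in B[x_0,4\eta\xi]$ satisfies
\[
\limsup_{y\to x}\frac{\|F'(y)-F'(x)\|}{\|y-x\|}\le f''(\|x-x_0\|)\le K .
\]
As the ball is convex, $F'$ is $K$-Lipschitz on it.
\end{proof}

\subsection{The exact order of the convergence threshold}

Take $\eta=1$ and $D,\bar m,\bar\kappa\in[1,\infty]$. Consider all problems and step bounds for which $h$ is a norm, $F(x_0)\ne0$, $F'(x_0)$ is surjective, $F'$ is $K$-Lipschitz on $B[x_0,4\xi]$, and
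\[
\xi/\Delta\le D,\qquad m\le\bar m,\qquad\kappa\le\bar\kappa .
\]
Let $\varepsilon(D,\bar m,\bar\kappa)$ be the infimum of $\beta_0K\xi$ over those members of this class for which Algorithm~\ref{alg} fails to converge to a zero of $F$.

\begin{corollary}
There are absolute constants $c,c'>0$ such that, with $\bar N=\min\{D,\bar m,1+\log\bar\kappa\}$,
\[
\frac{c}{\log(1+\bar N)}\le\varepsilon(D,\bar m,\bar\kappa)\le\frac{c'}{\log(1+\bar N)} .
\]
Both bounds are read as $0$ when $\bar N=\infty$. The same holds if $h$ is restricted to weighted $\ell_p$ norms, for any fixed $p\in[1,\infty)$.
\end{corollary}

\begin{proof}
Since $\bar N\ge1$, we have $1+\log(1+\bar N)\le3\log(1+\bar N)$. So Theorem~\ref{th:conv} gives the first inequality with $c=c_0/3$.

For large finite $\bar N$, the second inequality follows from Theorem~\ref{th:ex} with $N=\bar N$ and $\Delta=\xi/N$. For $\bar N=\infty$, let $N\to\infty$ in that theorem. For the remaining bounded range of $\bar N$, it suffices to show that $\varepsilon\le2$. Take $F(x)=1-x+x^2$, $h=|\cdot|$, $x_0=0$ and $\Delta=1$. Then $m=\kappa=\xi/\Delta=1$ and $\beta_0K\xi=2$, and $F$ has no real zero.
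\end{proof}

\end{document}
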